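# The Best LP-Relative Guarantee for Online Two-Sided Matching Lies Between 0.406 and 0.411

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Wang (2019) study a weighted matching market in which supply and demand arrive independently, with known time-varying probabilities. Supply waits, and demand must be matched on arrival. Their algorithm earns 1/4 of a linear program (LP) that bounds the offline optimum. We determine, to within 0.005, how far this guarantee against the LP can be raised. No online algorithm earns 0.411 of the LP on every instance, while a bid-price algorithm always earns $0.406-\varepsilon$ of it, for any fixed $\varepsilon>0$.

We also obtain two exact results. Our algorithm is *blind*: it learns about supply only by making binding offers. The best guarantee for blind algorithms is the limit $\gamma\in[0.406,0.408)$ of an explicit sequence of linear programs, and our algorithm approaches it. The offline optimum itself is guaranteed exactly a fraction $0.4762\ldots$ of the LP. All our impossibility results are relative to the LP, not to the offline optimum.

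## 1. Introduction

The prophet inequality says that a decision maker who selects one of several independent rewards online can secure half of the expected maximum (Krengel and Sucheston 1978). The factor 1/2 survives when the maximum is replaced by an LP that enforces capacity only in expectation. It also survives when demand is matched to a fixed set of resources (Alaei et al. 2012).

On a crowd-sourcing platform, the resources are workers who also arrive at random. Truong and Wang (2019) extend the LP to this setting and earn 1/4 of its value. They lose one factor of 1/2 in routing demand to supply, and another in deciding which routed demand to admit. They point to the first factor as the place for improvement.

Two obstacles stand in the way of finding the best guarantee. First, multiplying two such worst-case factors cannot give much. Suppose one sure demand faces $n$ supply units, each present with probability $1/n$. Any routing then retains at most $1-(1-1/n)^n$ of the LP, so the product is at most $(1-1/e)/2<0.317$. Second, a joint analysis must control the correlation between supply units that compete for the same demand.

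Our contributions, all in the model of Truong and Wang, are the following.

- We construct markets in which no online algorithm earns more than a fraction $0.41098\ldots+o(1)$ of the LP.
- We give a bid-price algorithm that earns $0.406-\varepsilon$ of the LP on every instance, and hence at least that fraction of the offline optimum.
- We show that the guarantee of this algorithm is optimal among blind algorithms, up to $\varepsilon$. A single linear program supplies both the hard instances and the algorithm.
- We show that the worst-case ratio of the offline optimum to the LP is exactly $0.4762\ldots$.

We do not determine the exact constant for unrestricted online algorithms.

## 2. Literature Review

Three lines of work are closest to ours.

### 2.1 Online Matching and Task Assignment

For fixed supply, the ratio 1/2 is optimal (Alaei et al. 2012, Ezra et al. 2022). Dickerson et al. (2018) obtain 0.295 for two-sided i.i.d. arrivals. For time-varying two-sided arrivals, we know of no earlier guarantee above 1/4 against the LP studied here.

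We borrow prices computed by backward recursion from Alaei et al. (2012). We borrow random ranks, and the comparison with a run in which one vertex is deleted, from Karp et al. (1990).

### 2.2 Stationary Matching

A related model has constant Poisson arrival rates and exponential lifetimes. For one supply type, Kessel et al. (2021) show that the analogue of our LP supports exactly the ratio $1-1/(e-1)\approx0.418$. For many types, Patel and Wajc (2023) earn $1-1/\sqrt e\approx0.393$ of the offline optimum, and AmaniHamedani et al. (2024) improve this by a small constant.

Arnosti and Simon (2025) obtain 1/2 of the offline optimum under conditions on the departure rates. They relate the probability that some agent from a set is waiting to the expected number waiting. Our Lemma 2 is an inequality of this kind. These stationary results do not cover time-varying arrivals.

### 2.3 Contention Resolution and Probing

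The constant 0.4762 arises in the work of Guruganesh and Lee (2017) and Bruggmann and Zenklusen (2019) on graphs with independent edges. Our offline bound adapts the latter's inverse-degree rule to random vertices.

Blind algorithms resemble algorithms for probing with commitment, where 1/2 is achievable when edges are independent (Borodin et al. 2021). Our use of the minimax theorem follows the duality between contention resolution and LP-relative prophet inequalities (Lee and Singla 2018).

## 3. Two-Sided Matching and Its LP Benchmark

### 3.1 Problem Formulation

Write $[n]=\{1,\dots,n\}$. There are $T$ periods and finitely many potential supply and demand units. Supply unit $j$ arrives in period $s_j$ with probability $\mu_j>0$. Demand unit $d$ arrives in period $t_d$ with probability $\lambda_d>0$. Each period has at most one supply arrival, followed by at most one demand arrival. These $2T$ outcomes are independent.

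An arriving demand $d$ is either rejected or matched at once to an available supply unit $j$, that is, one that has arrived and is unmatched. The match earns $r_{dj}\ge0$. We set $r_{dj}=0$ when $s_j>t_d$. All probabilities and rewards are known.

Truong and Wang show that the expected offline optimum is at most

$$
\mathrm{LP}=\max\Big\{\sum_{d,j}r_{dj}x_{dj}:\ \sum_d x_{dj}\le\mu_j,\quad \sum_j x_{dj}\le\lambda_d,\quad 0\le x_{dj}\le\lambda_d\mu_j\Big\}. \tag{1}
$$

Throughout, $x$ denotes an optimal solution of (1).

### 3.2 Definition of LP-Relative Ratios

An *offline* algorithm knows all arrivals in advance. An *online* algorithm sees them as they occur.

A *blind* algorithm is an online algorithm that does not see supply arrivals. It offers an arriving demand $d$ to potential units $j$ with $s_j\le t_d$, one at a time. If $j$ is available, the match is made. Otherwise the algorithm may make another offer or reject $d$. It may randomize, and it may adapt to all past demands and offers.

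**Definition 1.** For each of the three classes, divide the best expected reward on an instance by $\mathrm{LP}$, and take the infimum over instances with $\mathrm{LP}>0$. Call the results $c_{\rm off}\ge c_{\rm on}\ge c_{\rm blind}$.

All our hard instances are *uniform markets* $\mathcal M_n(v)$, where $v\in\mathbb R_{\ge0}^n$. Each of the first $n$ periods has one potential supply unit. Each of the next $n$ periods has one potential demand unit. Every unit arrives with probability $1/n$, and the $i$th demand earns $v_i$ with any supply unit. Setting every variable to $1/n^2$ is optimal in (1), so

$$
\mathrm{LP}=\frac1n\sum_i v_i .
$$

Below, $N$ and $N'$ are independent Poisson variables with mean 1. To pass from binomial to Poisson variables, we use $\mathbb E\min(X,Y)=\sum_{k\ge1}\mathbb P(X\ge k)\mathbb P(Y\ge k)$ for independent counts. Dominated convergence applies because a binomial variable with mean at most 1 has $\mathbb P(X\ge k)\le1/k!$.

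### 3.3 Offline Algorithm and Its Exact Ratio

**Theorem 1.** $c_{\rm off}=\mathbb E\min(N,N')=0.4762\ldots$

*Proof.* In $\mathcal M_n(1,\dots,1)$ we have $\mathrm{LP}=1$, and the offline reward is the minimum of two independent $\mathrm{Bin}(n,1/n)$ variables. Letting $n\to\infty$ gives the upper bound.

For the lower bound, we use the fact that the maximum weight of a bipartite matching is submodular in the vertices of one side when the other side is fixed (Shapley 1962). Fix all arrivals except the supply of one period. Let $f(X)$ be the optimum when the multiset $X$ arrives in that period. Then

$$
f(X)\le f(\emptyset)+\sum_{j\in X}\big(f(\{j\})-f(\emptyset)\big),
$$

with equality when $|X|\le1$. Replacing this period's arrival by independent $\mathrm{Poisson}(\mu_j)$ numbers of copies of its units therefore cannot increase the expected optimum. Make this replacement in every period, on both sides.

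Now keep each edge between a copy of $d$ and a copy of $j$ independently with probability $x_{dj}/(\lambda_d\mu_j)$. Give each kept edge the reciprocal of the larger degree of its endpoints in the kept graph. This is a fractional matching in a bipartite graph, so its reward is at most the optimum.

A Poisson variable $K$ satisfies $\mathbb E[Kg(K)]=\mathbb E[K]\,\mathbb E[g(K+1)]$. Applying this to the numbers of copies of $d$ and $j$, the expected total fraction on edges of type $(d,j)$ is

$$
x_{dj}\,\mathbb E\frac1{1+\max(A,B)}.
$$

Here $A$ and $B$ are independent Poisson variables with means $\sum_{j'}x_{dj'}/\lambda_d\le1$ and $\sum_{d'}x_{d'j}/\mu_j\le1$. By monotonicity and the same identity, with $0/0=0$, the expectation is at least

$$
\mathbb E\frac1{1+\max(N,N')}=\mathbb E\frac{NN'}{\max(N,N')}=\mathbb E\min(N,N').\qquad\square
$$

## 4. Upper Bounds for Online Algorithms

### 4.1 Unrestricted Algorithms

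**Theorem 2.** $c_{\rm on}\le\frac12\mathbb E\min(N,N'+1)=0.41098\ldots$

*Proof.* Take $\mathcal M_n(1,\dots,1,n)$, for which $\mathrm{LP}=2-1/n$. Let $X$ be the number of supply arrivals, and let $Y$ be the number of arrivals among the first $n-1$ demands. Suppose the algorithm matches $M\le\min(X,Y)$ of these demands.

The last demand arrives independently with probability $1/n$ and earns $n$. It can be matched only if $M<X$. The expected reward is therefore at most

$$
\mathbb E\big[M+\mathbf 1(M<X)\big]\le\mathbb E\min(X,Y+1).
$$

As $n\to\infty$, this tends to $\sum_{k\ge1}\mathbb P(N\ge k)\mathbb P(N'\ge k-1)=0.82196\ldots$ $\square$

### 4.2 Blind Algorithms

Let $Z_n$ be the set of nonnegative $n\times n$ matrices $z$ satisfying

$$
z_{ik}+\frac1n\sum_{l<k}z_{il}+\frac1n\sum_{h<i}z_{hk}\le1\qquad\text{for all } i,k\in[n]. \tag{2}
$$

Define

$$
\gamma_n=\max_{z\in Z_n}\ \min_{i\in[n]}\ \frac1n\sum_k z_{ik}. \tag{3}
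$$

This is a linear program, and $\gamma_n\le1$.

**Proposition 1.** $c_{\rm blind}\le\gamma_n$ for every $n$.

*Proof.* By the minimax theorem, there is a probability vector $v$ such that $\frac1n\sum_{i,k}v_iz_{ik}\le\gamma_n$ for all $z\in Z_n$. Run any blind algorithm on $\mathcal M_n(v)$, where $\mathrm{LP}=1/n$.

After its first offer, a supply unit is either matched or known to be absent. Only first offers matter, and we call them *probes*. Each probe succeeds with probability $1/n$, independently of the past.

Let $z_{ik}$ be the probability that the $k$th probe of the run is made for demand $i$, given that $i$ arrives. Given that $i$ arrives, consider the following events:

- The $k$th probe is made for $i$. This has probability $z_{ik}$.
- For a given $l<k$, the $l$th probe matches $i$. This has probability $z_{il}/n$.
- For a given $h<i$, the $k$th probe is made for $h$. This is independent of the arrival of $i$ and has probability $z_{hk}/n$.

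These events are pairwise disjoint, because probes are numbered in time order and a matched demand makes no further probes. Hence $z\in Z_n$. The expected reward is $\frac1{n^2}\sum_{i,k}v_iz_{ik}\le\gamma_n\mathrm{LP}$. $\square$

## 5. Online Algorithm

We now show that uniform markets are the worst case for blind algorithms. We turn a solution of (3) into an algorithm for an arbitrary market. The column index becomes a random mark attached to a supply unit. The row index becomes the fraction of that unit's capacity that the LP has used so far.

### 5.1 Construction of the Bid Prices

Fix $n$ and an optimal solution $z$ of (3). For $k\in[n]$, define

$$
\zeta_k(\tau)=\frac n{n+2}z_{ik}\quad\text{for }\tau\in\Big[\frac{i-1}n,\frac in\Big),\qquad F_k(\tau)=1-\int_0^\tau\zeta_k(s)\,ds .
$$

Adding $2z_{ik}/n$ to the left side of (2) multiplies it by at most $(n+2)/n$. Therefore, for all $\tau\in[0,1)$,

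$$
\zeta_k(\tau)+\frac1n\sum_{l\le k}\zeta_l(\tau)\le F_k(\tau),\qquad \frac1n\sum_k\zeta_k(\tau)\ge\frac n{n+2}\gamma_n. \tag{4}
$$

In particular, $F_k$ is nonincreasing with values in $[0,1]$.

A *marked unit* is a pair $a=(j,k)$ with $k\in[n]$. For $t\in[T+1]$, set

$$
\mu_a=\frac{\mu_j}n,\qquad \tau_{jt}=\sum_{d:\,t_d<t}\frac{x_{dj}}{\mu_j}\in[0,1],\qquad q_{at}=F_k(\tau_{jt}).
$$

Let $\prec_t$ order the marked units by nonincreasing $q_{at}$, with ties broken arbitrarily. For a set $B$ of marked units and $a\in B$, put

$$
\pi_t(a,B)=\prod_{b\in B:\ b\prec_t a}(1-\mu_b).
$$

Prices are computed backward from $p_{a,T+1}=0$. For each demand $d$ with $t_d=t$ and each $a=(j,k)$, define the margin $m_{da}=(r_{dj}-p_{a,t+1})^+$. Let $B_d(u)=\{a:m_{da}>u\}$. Then set

$$
\sigma_{da}=\int_0^{m_{da}}\pi_t\big(a,B_d(u)\big)\,du,\qquad \Delta_{at}=\sum_{d:\,t_d=t}\lambda_d\sigma_{da},\qquad p_{at}=p_{a,t+1}+\Delta_{at}.
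$$

Each integral is a finite sum. Once (1) and (3) are solved, the prices require a number of arithmetic operations polynomial in $n$ and the instance size.

**Bid-Price Algorithm $\mathsf{BP}_n$:**

- (Initialization) Give each potential supply unit an independent uniform mark in $[n]$.
- (Offers) When demand $d$ arrives, offer it to the units with positive margin, in decreasing order of margin, until it is matched or the list ends. Break ties by a fixed order.

The lists do not depend on supply arrivals, so $\mathsf{BP}_n$ is blind.

### 5.2 Performance Guarantee

We first split the LP solution among marks. For $a=(j,k)$, let $\bar\zeta_{at}$ be the average of $\zeta_k$ over $[\tau_{jt},\tau_{j,t+1})$, or zero if this interval is empty. Define

$$
w_{da}=\frac{x_{dj}}{n\lambda_d}\,\bar\zeta_{a,t_d}.
$$

The definition of $F_k$ and the second part of (4) give

$$
\sum_{d:\,t_d<t}\lambda_dw_{da}=\mu_a(1-q_{at}),\qquad \sum_k\lambda_dw_{d,(j,k)}\ge\frac n{n+2}\gamma_n\,x_{dj}. \tag{5}
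$$

The units that serve one demand may have very different values of $\tau_{jt}$. The next lemma shows that this causes no loss.

**Lemma 1.** For every demand $d$, with $t=t_d$, and every set $B$ of marked units,

$$
\sum_{a\in B}w_{da}\le\sum_{a\in B}\pi_t(a,B)\,\mu_aq_{at}.
$$

*Proof.* For $\theta\in[0,1]$, the set $B_\theta=\{a\in B:q_{at}>\theta\}$ is an initial segment of $B$ under $\prec_t$. The right side therefore equals

$$
\int_0^1\Big(1-\prod_{a\in B_\theta}(1-\mu_a)\Big)\,d\theta .
$$

Let $\nu_j(\theta)$ count the marks $k$ with $(j,k)\in B_\theta$, and let $\alpha_j=x_{dj}/\lambda_d$. By (1), $\alpha_j\le\mu_j$ and $\sum_j\alpha_j\le1$. Since $1-e^{-s}$ is concave and vanishes at zero, the integrand is at least

$$
1-\exp\Big(-\sum_j\alpha_j\nu_j(\theta)/n\Big)\ge\sum_j\alpha_j\big(1-e^{-\nu_j(\theta)/n}\big).
$$

It thus suffices to prove, for each $j$ with $\alpha_j>0$, that

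$$
\frac1n\sum_{k:\,(j,k)\in B}\bar\zeta_{(j,k),t}\le\int_0^1\big(1-e^{-\nu_j(\theta)/n}\big)\,d\theta. \tag{6}
$$

List the marks in this sum as $k_1<\dots<k_\ell$. Put $q_i=q_{(j,k_i),t}$ and $A_i=\frac1n\sum_{h\le i}\bar\zeta_{(j,k_h),t}$, with $A_0=0$. Average the first part of (4) over $[\tau_{jt},\tau_{j,t+1})$. Because $F_k$ is nonincreasing, we obtain

$$
n(A_i-A_{i-1})+A_i\le q_i .
$$

With $\delta=1/(n+1)$, this reads $A_i\le(1-\delta)A_{i-1}+\delta q_i$. Hence

$$
A_\ell\le\sum_i\delta(1-\delta)^{\ell-i}q_i=\int_0^1\sum_{i:\,q_i>\theta}\delta(1-\delta)^{\ell-i}\,d\theta\le\int_0^1\big(1-(1-\delta)^{\nu_j(\theta)}\big)\,d\theta .
$$

The last step bounds a sum of $\nu_j(\theta)$ coefficients by the sum of the $\nu_j(\theta)$ largest ones. Since $1-\delta\ge e^{-1/n}$, inequality (6) follows. $\square$

Let $R_t$ be the set of marked units available under $\mathsf{BP}_n$ after the supply arrival of period $t$ and before its demand. The next lemma controls the correlation within $R_t$.

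**Lemma 2.** For every $t$ and every set $B$ of marked units,

$$
\mathbb P(R_t\cap B\ne\emptyset)\ge\sum_{a\in B}\pi_t(a,B)\,\mathbb P(a\in R_t).
$$

*Proof.* Write $H(C)=\mathbb P(R_t\cap C\neq\emptyset)$. Fix a set $C$ and a marked unit $a=(j,k)\notin C$. Consider a second run with the same prices and randomness, in which the supply arrival of period $s_j$ is deleted. Let $R'_t$ be its available set. This run has three properties.

1. $R'_t\subseteq R_t$. Inductively, if the unit chosen in the original run is available in the second run, it is chosen there too.
2. If $a\in R_t$, then $R'_t=R_t\setminus\{a\}$. Indeed, $a$ has never been chosen, so deleting it has changed no decision.
3. $R'_t$ is independent of the event that $j$ arrives with mark $k$. This event has probability $\mu_a$.

Together they give

$$
\mathbb P(a\in R_t,\ R_t\cap C\ne\emptyset)\le\mu_a\,\mathbb P(R'_t\cap C\ne\emptyset)\le\mu_aH(C).
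$$

By inclusion–exclusion, $H(C\cup\{a\})\ge\mathbb P(a\in R_t)+(1-\mu_a)H(C)$. Take $a$ to be the first element of $B$ under $\prec_t$ and $C=B\setminus\{a\}$. Induction on $|B|$ finishes the proof. $\square$

**Proposition 2.** On every instance, the expected reward of $\mathsf{BP}_n$ is at least $\frac n{n+2}\gamma_n\,\mathrm{LP}$.

*Proof.* We compare both quantities with $P=\sum_a\mu_ap_{a1}$.

*The algorithm earns at least $P$.* Matching $d$ to $a$ in period $t$ earns $m_{da}+p_{a,t+1}$. The demand of period $t$ is independent of $R_t$. By Lemma 2, the expected margin collected in that period is

$$
\sum_{d:\,t_d=t}\lambda_d\int_0^\infty\mathbb P\big(R_t\cap B_d(u)\ne\emptyset\big)\,du\ \ge\ \sum_a\Delta_{at}\,\mathbb P(a\in R_t).
$$

Credit each $a\in R_t$ with $\Delta_{at}$ in period $t$, and with a further $p_{a,t+1}$ if it is matched then. The expected reward is at least the expected total credit.

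The credits of an arriving unit $a=(j,k)$ telescope to $p_{a,s_j}$, whether or not it is matched. Its margins vanish before period $s_j$, so $p_{a,s_j}=p_{a1}$. The expected total credit is therefore $P$.

*The value $P$ covers the required share of the LP.* Apply Lemma 1 to $B_d(u)$ and integrate over $u\ge0$. This gives $\sum_aw_{da}m_{da}\le\sum_a\mu_aq_{a,t_d}\sigma_{da}$, and so

$$
\sum_{d,a}\lambda_dw_{da}m_{da}\le\sum_{a,t}\mu_aq_{at}\Delta_{at}.
$$

Since $p_{a,t_d+1}=\sum_{t>t_d}\Delta_{at}$, the first part of (5) gives

$$
\sum_{d,a}\lambda_dw_{da}\,p_{a,t_d+1}=\sum_{a,t}\mu_a(1-q_{at})\Delta_{at}.
$$

The two right sides sum to $P$. Using $r_{dj}\le m_{da}+p_{a,t_d+1}$ and the second part of (5), we conclude that

$$
P\ge\sum_{d,j,k}\lambda_dw_{d,(j,k)}\,r_{dj}\ge\frac n{n+2}\gamma_n\,\mathrm{LP}.\qquad\square
$$

**Theorem 3.** The limit $\gamma=\lim_n\gamma_n$ exists and equals $c_{\rm blind}$. On every instance, $\mathsf{BP}_n$ earns at least $\frac n{n+2}\gamma\,\mathrm{LP}$ in expectation.

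*Proof.* Propositions 1 and 2 give $\frac n{n+2}\gamma_n\le c_{\rm blind}\le\gamma_n\le1$ for every $n$. Thus $\gamma_n\to c_{\rm blind}$ and $\gamma_n\ge\gamma$. The guarantee follows from Proposition 2. $\square$

## 6. Numerical Bounds on the Constant

We bound $\gamma$ on both sides by explicit constructions. The lower bound comes from releasing supply gradually into a single-server queue.

**Proposition 3.** $\gamma_n\ge0.406$ for every $n$.

*Proof.* For $\tau\in[0,1]$, write $\xi=e^{-\tau}$ and define

$$
\rho(\tau)=0.43+0.048\,\xi+0.043\,\xi^2,\qquad U(\tau)=0.521+\int_0^\tau\rho(s)\,ds .
$$

Then $U(1)=0.99993\ldots<1$.

*A feasible matrix.* Take two independent unit-rate Poisson processes on $[0,1]$, one of supply points and one of demand times. A pointer starts at position 0. At each demand time $\tau$, it moves right until it meets a new supply point or reaches $U(\tau)$.

Let $\Pi_\tau$ be its position just before time $\tau$. Let $\Pi'_\tau$ be the position it would move to if a demand occurred at $\tau$. Set $f(\tau,u)=\mathbb P(\Pi_\tau<u\le\Pi'_\tau)$.

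The event in this definition depends only on demand times before $\tau$ and supply points before $u$. Count the demands before $\tau$ that carry the pointer to or past $u$, and the supply points below $u$ in $(\Pi_\tau,\Pi'_\tau]$. Each count is 0 or 1. For $u>0$, the Poisson compensation formula gives

$$
\int_0^\tau f(s,u)\,ds=\mathbb P(\Pi_\tau\ge u),\qquad \int_0^uf(\tau,y)\,dy\le\mathbb P(\Pi'_\tau<u).
$$

Consequently,

$$
f(\tau,u)+\int_0^uf(\tau,y)\,dy+\int_0^\tau f(s,u)\,ds\le1 .
$$

Averaging this inequality over each cell of the $n\times n$ grid shows that the cell averages of $f$ form a matrix in $Z_n$.

The same formula gives $\int_0^1f(\tau,u)\,du=\mathbb P(L_\tau\ge1)$, where $L_\tau$ counts the supply points in $(\Pi_\tau,U(\tau)]$. It remains to show that this probability is at least $0.406$ for all $\tau\in[0,1]$.

*The queue.* The process $L$ is a queue with arrival rate $\rho(\tau)$ and service rate 1, started from $\mathrm{Poisson}(0.521)$. Its tail probabilities $G_k=\mathbb P(L_\tau\ge k)$ satisfy $G_0=1$ and

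$$
G_k'=\rho\,(G_{k-1}-G_k)-(G_k-G_{k+1}),\qquad k\ge1 .
$$

Put $\eta=0.074-0.048\,\xi$, $g_0=1$, $g_5=0$, and

$$
g_1=0.406,\qquad g_2=0.406-0.594\rho,\qquad g_3=0.594\eta,\qquad g_4=0.594\cdot0.003 .
$$

At time zero, $G_k\ge g_k$:

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $G_k(0)$, rounded down | 0.40607 | 0.09663 | 0.01603 | 0.00203 |
| $g_k(0)$ | 0.406 | 0.096526 | 0.015444 | 0.001782 |

We check that $g_k'\le\rho(g_{k-1}-g_k)-(g_k-g_{k+1})$ for $k=1,\dots,4$. Let $\kappa=0.406/0.594$, so that $0.6835<\kappa<0.684$.

- For $k=1$, both sides are zero.
- For $k=2$, the claim is $\rho'+\rho+\rho^2+\eta\ge\kappa$. Since $\rho^2\ge\rho-\frac14$, the left side is at least $\rho'+2\rho+\eta-\frac14=0.684$.
- For $k=3$, the claim is $\rho(\kappa-\rho-\eta)\ge\eta'+\eta-0.003=0.071$. The left side is at least $(0.43+0.091\xi^2)(0.1795-0.043\xi^2)$. This is concave in $\xi^2$ and exceeds $0.071$ at both $\xi^2=0$ and $\xi^2=1$.
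- For $k=4$, the claim is $\rho(\eta-0.003)\ge0.003$. It follows from $\rho\ge0.43$ and $\eta\ge0.026$.

The differences $D_k=G_k-g_k$ therefore satisfy

$$
D_k'\ge\rho D_{k-1}+D_{k+1}-(1+\rho)D_k,\qquad k=1,\dots,4,
$$

with $D_0=0$ and $D_5\ge0$. A linear system of differential inequalities with nonnegative off-diagonal coefficients preserves nonnegativity. Hence $G_1\ge0.406$ on $[0,1]$. $\square$

**Proposition 4.** $\gamma<0.408$.

*Proof.* Let $n=6\ell$ and $\beta=(1-1/n)^\ell$. Run a blind algorithm on $\mathcal M_n(\beta,\dots,\beta,n)$, and call the first $n-1$ demands *early*. If it makes $K$ probes for early demands, its expected reward is at most $\mathbb E\phi(K)$, where

$$
\phi(k)=\frac{\beta k}n+1-\Big(1-\frac1n\Big)^{n-k}.
$$

The function $\phi$ is nonincreasing for $k\ge5\ell$. We may therefore assume that the algorithm makes at most $5\ell$ early probes and offers the last demand to all remaining units.

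Draw the outcomes of all $n$ probes in advance. Let $X$ count the successes among the first $5\ell$, let $Y$ count the early demands, and let $M\le\min(X,Y)$ count the early matches. The last demand contributes 1 in conditional expectation if $M<X$, and $1-\beta$ otherwise. The expected reward is thus at most

$$
1-\beta+\beta\,\mathbb E\min(X,Y+1).
$$

As $n\to\infty$, we have $\beta\to e^{-1/6}$ and $\mathrm{LP}\to1+e^{-1/6}$. The variables $X$ and $Y$ converge to independent Poisson variables with means $5/6$ and 1, so $\mathbb E\min(X,Y+1)$ converges to a value below $0.70858$. The limit of the resulting bound on the ratio is below $0.40798$. Since $\gamma=c_{\rm blind}$, the claim follows. $\square$

Combining Theorems 2 and 3 with Propositions 3 and 4 gives our main result.

**Theorem 4.** In the model of Section 3.1, the best guarantees relative to the LP (1) satisfy

$$
0.406\le c_{\rm blind}=\gamma<0.408,\qquad \gamma\le c_{\rm on}\le\tfrac12\,\mathbb E\min(N,N'+1)<0.411 .
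$$

Any guarantee above $\gamma$ against this LP requires observing supply. Any proof of a competitive ratio of 0.411 or more requires a tighter benchmark than (1).
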